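# The Privacy Cost of Solving a Whole Family of Nonconvex DRO Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized Distributionally Robust Optimization (DRO) requires a divergence and a penalty. Existing algorithms with Differential Privacy (DP) fix both in advance, so each further choice consumes more of the privacy budget. We ask how accurately one private release can provide a stationary point for every member of an $m$-parameter family of such objectives. For bounded smooth nonconvex losses, we show that the minimax gradient norm decays in the data size $n$ with exponent
$$\gamma_m=\min\Big\{\frac4{m+4},\frac2m\Big\}$$
under $(\varepsilon,\delta)$-DP. Under pure DP, the minimax rate in dimension $d>m$ is $\widetilde\Theta((d/(n\varepsilon))^{\gamma_{2m}})$. For two parameters, we also obtain the sharp dependence on $d$ under $(\varepsilon,\delta)$-DP, with a polynomial-time algorithm. In particular, all Cressie–Read divergences from KL to $\chi^2$, with all penalties above a fixed level, can be solved together at the rate $\widetilde O((\sqrt d/(n\varepsilon))^{2/3})$ previously proved for a single objective. For this family, that rate is optimal.

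## 1 Introduction

DRO trains a model against an adversary that reweights the data and pays a penalty $\lambda D_\psi$ for doing so. The divergence $D_\psi$ and the coefficient $\lambda$ express which distribution shifts are expected. The training data do not determine this choice, and different users of one dataset may need different choices. Without privacy, each user can retrain. Under DP, all the released models share one budget.

Xu et al. [1] studied private nonconvex DRO for one divergence and one fixed penalty. They obtained the gradient norm $\widetilde O((\sqrt d/(n\varepsilon))^{2/3})$ and observed that the divergence enters only through constants. This suggests asking whether the choice must be made before training at all:

> How accurately can one private release give a stationary point for every divergence and penalty in a family?

The direct approach runs a private optimizer on a grid and composes the guarantees. Accuracy $\alpha$ requires about $\alpha^{-m}$ grid points, each with budget about $\varepsilon\alpha^{m/2}$. We show that this is polynomially suboptimal for every $m$, even with the best single-objective optimizer.

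| Exponent of $1/n$ for fixed $d>m$ | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| Grid and composition, using [1] | $1/2$ | $2/5$ | $1/3$ | $2/(m+3)$ |
| Grid and composition, using [3] | $2/3$ | $1/2$ | $2/5$ | $2/(m+2)$ |
| **Minimax, $(\varepsilon,\delta)$-DP** | $4/5$ | $2/3$ | $4/7$ | $2/m$ |
| **Minimax, pure DP** | $2/3$ | $1/2$ | $1/3$ | $1/m$ |

Our contributions are the following.

1. **Two parameters at the rate of one run.** For $m\le2$, DP Walk-SPIDER attains $\widetilde O((\sqrt d/(n\varepsilon))^{2/3})$ uniformly over the family, in polynomial time (Theorem 1).
2. **Any number of parameters.** DP Multiscale-Envelope attains $\widetilde O((d/(n\varepsilon))^{\gamma_m})$ under $(\varepsilon,\delta)$-DP and $\widetilde O((d/(n\varepsilon))^{\gamma_{2m}})$ under pure DP (Theorem 2).
3. **Lower bounds for all private algorithms.** For every nondegenerate family, the error is $\Omega((\sqrt d/(n\varepsilon))^{\gamma_m})$ under $(\varepsilon,\delta)$-DP and $\Omega((d/(n\varepsilon))^{\gamma_{2m}})$ under pure DP (Theorem 3).

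## 2 Related Works

**DP-DRO.** The closest work is [1], whose loss assumptions we keep. We also use its dual formulation and its transfer from dual to primal stationarity, which goes back to Jin et al. [4]. Mansouri [5] gives minimax excess risk bounds for private CVaR learning at a fixed tail level.

**DP stationary points.** For one empirical risk, Arora et al. [2] privatize SPIDER [6] to obtain the rate $\widetilde O((\sqrt d/(n\varepsilon))^{2/3})$. They also prove a lower bound of order $\sqrt d/(n\varepsilon)$. Lowy, Ullman and Wright [3] obtain $\widetilde O(d^{2/3}/(n\varepsilon))$ by warm-starting with the exponential mechanism on a bounded set containing a near-minimizer. Thus one objective has exponent $1$ in fixed dimension, and our lower bound shows that a single free penalty already costs polynomially more.

**Many objectives.** Private hyperparameter tuning [7] releases one selected model. Ullman [8] privately answers many convex minimization queries, with bounds that depend on the size of the data universe. Nonprivate solution paths are studied in [9, 10, 11]. We know of no earlier minimax rate for privately releasing stationary points of a parametric nonconvex family.

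**Techniques we build on.** Warm-starting along a parameter curve is classical continuation [12]. Our multiscale penalties follow the variational principles of Ekeland [13] and Borwein and Preiss [14]. The count in Lemma 3 adapts the packing argument for polytope approximation of Dudley [15] and Bronshtein and Ivanov [16], in the greedy form studied by Kamenev [17]. The lower bound reduces to fingerprinting [18] and packing [19] bounds, and pads the dataset with fixed records as in [20].

## 3 Preliminaries

### 3.1 Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one record. Pure DP is the case $\delta=0$.

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/2$. We use the following standard facts [19, 21, 22], in which $\Lambda$ is the sensitivity of a score or the $\ell_2$-sensitivity of a vector.

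- **(P1)** Sampling one of $Q$ candidates with probability proportional to $e^{\pm\text{score}/\sigma}$ is $(2\Lambda/\sigma)$-DP. With probability at least $1-e^{-t}$, the selected score is within $\sigma(\log Q+t)$ of the optimum.
- **(P2)** Adding noise $\zeta\in\mathbb R^k$ with density proportional to $e^{-\|\zeta\|/\sigma}$ is $(\Lambda/\sigma)$-DP. With probability at least $1-e^{-t}$, we have $\|\zeta\|\le2\sigma(k+t)$.
- **(P3)** Adding $\mathcal N(0,\sigma^2I)$ noise gives $\Lambda^2/(2\sigma^2)$-zero-concentrated DP (zCDP). Also, $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP.
- **(P4)** Pure DP parameters add under adaptive composition, and so do zCDP parameters. For $\delta>0$, $\varepsilon^2/(16\log(1/\delta))$-zCDP implies $(\varepsilon,\delta)$-DP.

### 3.2 Distributionally Robust Optimization

Let $\Theta=[0,1]^m$. For $\theta\in\Theta$, let $\psi_\theta$ be closed, convex and nonnegative, with $\psi_\theta(1)=0$ and $\psi_\theta=+\infty$ on $(-\infty,0)$. The penalty coefficient is absorbed into $\psi_\theta$. Given $S=(\xi_1,\dots,\xi_n)$, write $\ell_i(x)=\ell(x;\xi_i)$ for $x\in\mathbb R^d$, and define
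$$F_\theta(x)=\max_{q\ge0,\ \sum_iq_i=1}\ \sum_iq_i\ell_i(x)-\frac1n\sum_i\psi_\theta(nq_i).$$
Let $\Phi(\theta,t)=\psi_\theta^*(t)$ be the convex conjugate and let $w=\partial_t\Phi$.

**Assumption 1 (Loss).** Each $\ell(\cdot;\xi)$ is $C^2$, with $0\le\ell\le U$, $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le L$, for public constants $U,G,L>0$.

**Assumption 2 (Smooth family).** Each $\Phi(\theta,\cdot)$ is differentiable near $[-U,U]$, and $\Phi$ has a Lipschitz gradient on $\Theta\times[-U,U]$.

It follows that $w(\theta,\cdot)$ is nonnegative and nondecreasing, with $w(\theta,0)=1$. We write $M$ for the Lipschitz constant of $w$. The next assumption says that no parameter is redundant. It is needed only for the lower bound.

**Assumption 3 (Nondegeneracy).** There are an interior point $\theta^0$ and levels $t_0=0$ and $t_1,\dots,t_m\in[-U/4,U/4]$ such that $w$ is $C^1$ near each $(\theta^0,t_b)$, $\partial_tw(\theta^0,0)>0$, and the vectors $\nabla_\theta w(\theta^0,t_b)$, $1\le b\le m$, are linearly independent.

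**Example (Cressie–Read family).** Fix $\lambda_0>0$ and take
$$\psi_\theta(r)=\lambda\,\frac{r^k-kr+k-1}{k(k-1)},\qquad \theta=\Big(k-1,\frac{\lambda_0}\lambda\Big)\in[0,1]^2.$$
The boundary cases, understood as limits, include KL ($k=1$), $\chi^2$ ($k=2$) and ordinary empirical risk ($\lambda=\infty$). Lemma 2 verifies Assumptions 2 and 3 for this family.

**Definition 2 (Family release).** An algorithm outputs a map $\theta\mapsto\hat x_\theta$. Its error is
$$\operatorname{Err}=\mathbb E\sup_{\theta\in\Theta}\|\nabla F_\theta(\hat x_\theta)\|.$$
The minimax rate is the smallest error achievable under DP, in the worst case over datasets and over losses satisfying Assumption 1.

Constants $c,C$ may depend on $U,G,L,m$ and the family, but not on $n,d,\varepsilon,\delta$. As in [1], they can be exponential in $U/\lambda_0$. A tilde hides logarithms of $n$ and, when $\delta>0$, of $1/\delta$.

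Both algorithms use the dual objective. For $z=(x,\eta)\in Z=\mathbb R^d\times[0,U]$, put
$$f_\xi(\theta,z)=\eta+\Phi(\theta,\ell(x;\xi)-\eta),\qquad f=\frac1n\sum_if_{\xi_i}.$$
We use the following fact from [1, Proposition 1 and its proof]. For each $\theta$ and $x$, there is $\eta\in[0,U]$ such that the weights $W_i=w(\theta,\ell_i(x)-\eta)$ average to one. These weights are unique, and
$$\nabla F_\theta(x)=\frac1n\sum_iW_i\nabla\ell_i(x).\tag{1}$$

## 4 DP Walk-SPIDER

We begin with two parameters. A continuation method visits a grid of spacing $h$ and descends at each vertex until the gradient is $O(h)$. Each descent step lowers $f$ by order $h^2$, but moving to the next vertex can raise $f$ by order $h$. For a deterministic sweep of the $h^{-2}$ vertices, this accounting allows $h^{-3}$ descent steps.

DP Walk-SPIDER (Algorithm 1) instead moves the parameter by a symmetric random walk. The first-order change in $f$ then has mean zero, so a move costs only $O(h^2)$ on average. The walk covers a two-dimensional grid in $\widetilde O(h^{-2})$ moves. The whole family therefore needs about as many steps as one objective, and a single private SPIDER estimator can track the gradient throughout.

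**Theorem 1.** Under Assumptions 1 and 2, with $m\le2$ and $\delta>0$, Algorithm 1 is $(\varepsilon,\delta)$-DP and satisfies
$$\operatorname{Err}\le C\log(2n)\left(\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\right)^{2/3}.$$
It evaluates $O(1+(n\varepsilon/\sqrt d)^{4/3})$ full gradients.

## 5 DP Multiscale-Envelope

For general $m$, we cover the solutions by a tree of anchors. The construction rests on three observations.

1. For any smooth family, $O(\Delta^{-m/2})$ points include a $\Delta$-optimal point for every member.
2. If we penalize the distance from these points with slope $h$, the minimizers move to within $O(\Delta/h)$ of them, while gradients change by only $O(h)$.
3. Once a noisy value and gradient are released at an anchor, only the Taylor remainder depends on the data. Within distance $\rho$ of the anchor, it has sensitivity $O(\rho^2/n)$.

DP Multiscale-Envelope (Algorithm 2) applies these steps at the scales $\rho=1,\frac12,\dots,h$, with $\Delta=h\rho$.

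**Theorem 2.** Under Assumptions 1 and 2, for every $m\ge1$, Algorithm 2 is $(\varepsilon,\delta)$-DP and satisfies
$$\operatorname{Err}\le\widetilde O\Big(\Big(\frac d{n\varepsilon}\Big)^{\gamma_m}\Big)\quad\text{if }\delta>0,\qquad\operatorname{Err}\le\widetilde O\Big(\Big(\frac d{n\varepsilon}\Big)^{\gamma_{2m}}\Big)\quad\text{if }\delta=0.$$

**Remark 1.** At scale $\rho$ there are $(h\rho)^{-m/2}$ queries. After normalization, each has sensitivity $\rho/n$ and needs accuracy $h$. In fixed dimension, composition therefore requires $n\varepsilon\gtrsim h^{-1-m/4}\rho^{1-m/4}$. The coarsest scale dominates for $m<4$ and the finest dominates for $m>4$. This explains the change of formula in $\gamma_m$.

## 6 Lower Bounds

**Theorem 3.** Let the family satisfy Assumptions 2 and 3, and let $d>m$, $n\ge C$ and $\delta\le1/(16n)$. There is a loss satisfying Assumption 1 such that, for every $(\varepsilon,\delta)$-DP algorithm, some dataset and some $\theta$ give
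$$\mathbb E\|\nabla F_\theta(\hat x_\theta)\|\ge c\min\Big\{1,\frac{\sqrt d}{n\varepsilon}\Big\}^{\gamma_m}.$$
If $\delta=0$, the same holds with right-hand side $c\min\{1,d/(n\varepsilon)\}^{\gamma_{2m}}$.

The loss cannot depend on $\theta$, so the construction has to work through the adversary's weights. We arrange fixed records so that every approximate stationary point, including maxima and saddles, encodes $\theta$ in its first $m$ coordinates. Those coordinates select a block of private attributes. Stationarity in the remaining coordinates then reveals the means of that block. A solution for the whole family reveals the means of all blocks.

**Corollary 1.** Under the conditions of Theorem 3, the following hold whenever the displayed rates are at most one.

1. Under pure DP, the minimax rate is $\widetilde\Theta((d/(n\varepsilon))^{\gamma_{2m}})$.
2. For $\delta>0$ and fixed $d$, it is $\widetilde\Theta((n\varepsilon)^{-\gamma_m})$.
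3. For $\delta>0$ and $m=2$, it is $\widetilde\Theta((\sqrt d/(n\varepsilon))^{2/3})$ in every dimension $d\ge3$. This includes the Cressie–Read family.

## 7 Conclusion

We determined the optimal sample size exponent for privately solving a smooth nondegenerate family of nonconvex DRO problems. The dependence on dimension is also sharp under pure DP, and under approximate DP when $m=2$.

Some questions remain open. For $\delta>0$ and $m\ne2$, Theorem 2 has $d$ where Theorem 3 has $\sqrt d$. Algorithm 2 takes time exponential in $d$. Our lower bound uses many members of the family, so it does not decide the optimal rate for a single objective in high dimension.

---

# Supplementary Material

## A Algorithms

Let $\Pi$ be the Euclidean projection onto $Z$. The integers $N$ and $J$ are chosen in Appendix C. If the chosen integer does not exist or is below a sufficiently large constant, the algorithm returns $\hat x_\theta=0$. The theorem is then immediate, since $\|\nabla F_\theta\|\le G$ by (1).

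### Algorithm 1: DP Walk-SPIDER

Assume $m=2$, adding an unused parameter if necessary. To remove the boundary of $\Theta$, put
$$\vartheta(\omega)=\Big(\frac{1-\cos\omega_1}2,\frac{1-\cos\omega_2}2\Big),\qquad\bar f(\omega,z)=f(\vartheta(\omega),z),\qquad\omega\in\mathbb R^2.$$
Let $B$ be the constant of Lemma 1. Set $h=2\pi/N$, $T=N^2\lceil C_0\log^2N\rceil$ and $\sigma=c_0Bh/\sqrt{d\log N}$, where $C_0$ is large and $c_0$ is small. Write $u_t=(\omega_t,z_t)$ and start at $u_0=0$. For $t=0,\dots,T-1$:

1. Release
$$v_t=\begin{cases}\nabla_z\bar f(u_t)+\mathcal N(0,\sigma^2I),&N\mid t,\\ v_{t-1}+\nabla_z\bar f(u_t)-\nabla_z\bar f(u_{t-1})+\mathcal N(0,\sigma^2I/N),&\text{otherwise.}\end{cases}$$
2. If $\|v_t\|>3Bh$, *descend*: set $z_{t+1}=\Pi(z_t-hv_t/\|v_t\|)$ and $\omega_{t+1}=\omega_t$.
3. Otherwise, *walk*: store $(\vartheta(\omega_t),x_t)$, set $z_{t+1}=z_t$, and obtain $\omega_{t+1}$ by adding to $\omega_t$ a uniform element of $\{\pm he_1,\pm he_2\}$.

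For each $\theta$, return the model stored with the nearest parameter, or $0$ if nothing was stored.

### Algorithm 2: DP Multiscale-Envelope

For $0\le j\le J+1$, set
$$h=2^{-J},\qquad\rho_j=2^{-j},\qquad\Delta_j=h\rho_j,\qquad K_j=\lceil C_0\Delta_j^{-m/2}\rceil,\qquad\sigma=\frac{c_0h}{dJ},$$
where $C_0$ is large and $c_0$ is small. Let $\Gamma=\Theta\cap h\mathbb Z^m$. Let $Z_0$ be an $h^2$-net of $\{z\in Z:\|x\|\le h^{-2}\}$, contained in that set, with $\log|Z_0|=O(dJ)$.

To *select at level $j$* means to apply (P1) to the stated score divided by $\rho_j$. We denote the Taylor remainder by
$$R_vg(u)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle.$$

The algorithm builds sets of nodes $P_{-1},P_0,\dots,P_J$. Each node $\nu$ carries a function $f_\nu$ on $\Theta\times Z$, which is not released. The set $P_{-1}$ consists of a root with function $f+h\sqrt{1+\|x\|^2}$. Every other node has a parent $\nu^-$ and an anchor $u_\nu=(\theta_\nu,z_\nu)$.

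A pair $(\nu,z)\in P_j\times Z_0$ is *admissible for $\theta$* if $j=-1$ or $\|(\theta,z)-u_\nu\|\le9\rho_j$. Let $\hat g_j(\theta)$ be the minimum of $f_\nu(\theta,z)$ over these pairs. If a completed level leaves some $\theta\in\Gamma$ without an admissible pair, the algorithm stops and returns $0$.

For $j=0,\dots,J$, start with $P_j=\emptyset$ and repeat the following $K_j$ times.

1. Select at level $j$ a point $\theta\in\Gamma$ to maximize
$$\operatorname{gap}(\theta)=\min\Big\{5\Delta_j,\ \min_{\nu\in P_j:\ \|\theta-\theta_\nu\|\le\rho_j}f_{\nu^-}(\theta,z_\nu)-\hat g_{j-1}(\theta)\Big\}.$$
An empty minimum is $+\infty$.
2. Select at level $j$ a pair $(\nu^-,z)\in P_{j-1}\times Z_0$, admissible for $\theta$, to minimize $f_{\nu^-}(\theta,z)$. Add to $P_j$ a node $\nu$ with parent $\nu^-$ and anchor $u_\nu=(\theta,z)$.
3. With noise $\zeta_\nu$ as in (P2), release
$$\tau_\nu=\big(f_{\nu^-}(u_\nu)/\rho_j,\ \nabla f_{\nu^-}(u_\nu)\big)+\zeta_\nu.$$
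Put $r_\nu(u)=\sqrt{\rho_j^2+\|u-u_\nu\|^2}$ and define
$$f_\nu(u)=\langle\tau_\nu,(\rho_j,u-u_\nu)\rangle+R_{u_\nu}f_{\nu^-}(u)+2h\,r_\nu(u).\tag{2}$$

Finally, for each $\theta\in\Gamma$, select at level $J+1$ an admissible pair $(\nu,z)\in P_J\times Z_0$ to minimize $f_\nu(\theta,z)$. Return its $x$-component as $\hat x_\theta$. For other $\theta$, use the nearest point of $\Gamma$.

## B Lemmas

**Lemma 1 (Dual objective).** Under Assumptions 1 and 2, there is a constant $B\ge1$ with the following properties.

(a) Each $f_\xi$ takes values in $[0,B]$ and is $B$-Lipschitz and $B$-smooth on $\Theta\times Z$. The same holds after the substitution $\theta=\vartheta(\omega)$.

(b) For $z\in Z$, $h>0$ and any unit vector $v$,
$$f(\theta,\Pi(z-hv))\le f(\theta,z)-h\langle\nabla_zf(\theta,z),v\rangle+Bh^2/2.$$

(c) For $z=(x,\eta)\in Z$, we have $\|\nabla F_\theta(x)\|\le(1+G)\|\nabla_zf(\theta,z)\|$.

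(d) If $W,W'$ are the weights for parameters $\theta,\theta'$ and loss vectors $\ell,\ell'\in[0,U]^n$, then
$$\frac1n\sum_i|W_i-W_i'|\le2M\Big(\|\theta-\theta'\|+\frac1n\sum_i|\ell_i-\ell_i'|\Big).$$
In particular, $\nabla F_\theta(x)$ is $2MG$-Lipschitz in $\theta$.

*Proof.* (a) The function $\Phi$ is bounded on $\Theta\times[-U,U]$, and $\Phi(\theta,t)\ge t$ gives $f_\xi\ge0$. The gradient $(\nabla_\theta\Phi,\ w\nabla\ell,\ 1-w)$ is built from bounded Lipschitz functions by composition and multiplication. The map $\vartheta$ has bounded first and second derivatives.

(b) Fix $\theta$ and extend $w(\theta,\cdot)$ by its endpoint values outside $[-U,U]$. This extends $f(\theta,\cdot)$ to a $B$-smooth function on $\mathbb R^{d+1}$. The extension is nonincreasing in $\eta$ for $\eta\le0$ and nondecreasing for $\eta\ge U$. Hence projection does not increase it, and the smoothness inequality gives the claim.

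(c) Put $\widetilde W_i=w(\theta,\ell_i-\eta)$. By monotonicity, all the differences $\widetilde W_i-W_i$ have the same sign. Therefore
$$\frac1n\sum_i|\widetilde W_i-W_i|=\Big|\frac1n\sum_i\widetilde W_i-1\Big|=|\partial_\eta f|.\tag{3}$$
By (1), $\|\nabla F_\theta-\nabla_xf\|\le G|\partial_\eta f|$.

(d) Write $W_i'=w(\theta',\ell_i'-\eta')$ and put $\widetilde W_i=w(\theta,\ell_i-\eta')$. Then $|\widetilde W_i-W_i'|\le M(\|\theta-\theta'\|+|\ell_i-\ell_i'|)$. Since $W'$ averages to one, (3) shows that the average of $|\widetilde W_i-W_i|$ is at most the average of $|\widetilde W_i-W_i'|$. Now use the triangle inequality. ∎

**Lemma 2 (Examples).** The Cressie–Read family satisfies Assumptions 2 and 3 with $m=2$. Fixing its order $k$ gives a family that satisfies them with $m=1$. Families satisfying both assumptions exist for every $m$.

*Proof.* Put $\kappa=k-1$ and $\beta=1/\lambda$. Then $w=(1+\kappa\beta t)_+^{1/\kappa}$ and $\Phi=\int_0^tw$. Where $1+\kappa\beta t>0$, we can write
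$$w=\exp\Big(\beta t\int_0^1\frac{dr}{1+r\kappa\beta t}\Big).$$
So $w$ and $\Phi$ are smooth there, including at $\kappa=0$ and $\beta=0$.

At every other point we have $\kappa,\beta>0$, and nearby
$$\Phi=\frac{(1+\kappa\beta t)_+^{1+1/\kappa}-1}{(1+\kappa)\beta}.$$
The map $(y,r)\mapsto y_+^r$ has a Lipschitz gradient on bounded subsets of $\mathbb R\times[2,\infty)$. Compactness now gives Assumption 2.

For $\beta>0$, we have $\partial_tw=\beta$ at $t=0$, together with
$$\partial_\beta w=t+O(t^2),\qquad\partial_\kappa w=-\beta^2t^2/2+O(t^3).$$
Assumption 3 follows by taking $t_1=-t_2$ small and nonzero. For fixed $k$, use $t_1$ alone.

For general $m$, take $w=1+\frac1m\sum_{b=1}^m\theta_b(e^{bt}-1)$ and let $\psi_\theta$ be the conjugate of $\int_0^tw$. The functions $e^{bt}-1$ are linearly independent on every interval, so suitable levels $t_b$ exist. ∎

**Lemma 3 (Counting anchors).** Let $0<\Delta\le1$, $\Gamma\subseteq\Theta$ and $g:\Gamma\to\mathbb R$. Let $a_1,\dots,a_K$ be $B'$-Lipschitz and $B'$-smooth on $\Theta$, with $a_k\ge g$ on $\Gamma$. Let $\theta_k\in\Gamma$ satisfy $a_k(\theta_k)\le g(\theta_k)+\Delta$. Suppose that, for all $i<k$,
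$$\|\theta_k-\theta_i\|^2\ge\Delta\qquad\text{or}\qquad a_i(\theta_k)\ge g(\theta_k)+3\Delta.$$
Then $K\le C(m,B')\Delta^{-m/2}$.

*Proof.* Fix $i<k$ and put $v=\theta_k-\theta_i$. The quantity
$$A=a_i(\theta_k)-a_k(\theta_k)+a_k(\theta_i)-a_i(\theta_i)$$
is always at least $-2\Delta$. Under the second alternative it is at least $\Delta$. In both cases, $A+3\|v\|^2\ge\Delta$. Smoothness gives
$$A\le\langle\nabla a_i(\theta_i)-\nabla a_k(\theta_k),v\rangle+B'\|v\|^2.$$
Set $y_k=(B'+4)\theta_k-\nabla a_k(\theta_k)$. Then
$$\langle y_k-y_i,v\rangle\ge\Delta+\|v\|^2\ge2\sqrt\Delta\,\|v\|.$$
The first inequality forces $v\ne0$, so $\|y_k-y_i\|\ge2\sqrt\Delta$. The points $y_k$ lie in a ball of $\mathbb R^m$ whose radius depends only on $m$ and $B'$. Comparing volumes proves the claim. ∎

The last lemma is known [18, 19]. We include a proof of the form we need.

**Lemma 4 (Marginals).** Let $\mathcal M:\{\pm1\}^{n_0\times D}\to[-1,1]^D$ be $(\varepsilon,\delta)$-DP. Suppose that $\mathbb E\|\mathcal M(X)-\bar X\|_1\le D/12$ for every $X$, where $\bar X$ is the average row. If $\delta\le1/(16n_0)$, then $n_0\varepsilon\ge\sqrt D/8$. If $\delta=0$, then $n_0\varepsilon\ge D/3$.

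*Proof.* Draw $P$ uniformly from $[-1,1]^D$. Given $P$, draw independent signs $X_{il}$ with mean $P_l$. Differentiating the likelihood and integrating by parts gives
$$\sum_i\mathbb E[\mathcal M_l(X_{il}-P_l)]=\mathbb E\big[(1-P_l^2)\,\partial_{P_l}\mathbb E(\mathcal M_l\mid P)\big]=2\mathbb E[P_l\mathcal M_l]\ge\tfrac23-2\mathbb E|\mathcal M_l-\bar X_l|.$$
Thus $Y_i=\langle\mathcal M(X),X_i-P\rangle$ satisfies $\sum_i\mathbb EY_i\ge D/2$.

Define $Y_i'$ in the same way, but resample row $i$ in the input of $\mathcal M$. Then $\mathbb EY_i'=0$, $\mathbb E(Y_i')^2\le D$ and $|Y_i|,|Y_i'|\le2D$. Integrating the DP inequality over the positive and negative tails gives
$$\mathbb EY_i\le(e^\varepsilon-1)\mathbb E|Y_i'|+4D\delta\le2\varepsilon\sqrt D+4D\delta.$$
Summing over $i$ proves the first claim.

For $\delta=0$, let every row of $X$ equal one uniform sign vector $V$. Jensen's inequality and group privacy against a fixed input $X^0$ give
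$$e^{11D/12}\le\mathbb Ee^{\langle\mathcal M(X),V\rangle}\le e^{n_0\varepsilon}\,\mathbb Ee^{\langle\mathcal M(X^0),V\rangle}\le e^{n_0\varepsilon+D/2}.\qquad∎$$

## C Omitted Proofs

### C.1 Proof of Theorem 1

**Privacy Proof.** Given the earlier releases and the walk increments, the query points are fixed and $\|u_t-u_{t-1}\|\le h$. By Lemma 1(a), a refresh has sensitivity at most $2B/n$ and a difference has sensitivity at most $2Bh/n$. The total zCDP parameter is at most
$$\frac TN\cdot\frac{2B^2}{n^2\sigma^2}+T\cdot\frac{2B^2h^2N}{n^2\sigma^2}\le\frac{Cd\,(N\log N)^3}{n^2}.$$
Choose the largest $N$ such that
$$N\log N\le c\big(n\varepsilon/\sqrt{d\log(1/\delta)}\big)^{2/3}.$$
For small $c$, privacy follows from (P4). This choice also gives the stated bound on $T$.

**Utility Proof.** We define three events, each of probability at least $1-1/N$.

First, $v_t-\nabla_z\bar f(u_t)$ is the sum of the noises since the last refresh. It is Gaussian with coordinate variance at most $2\sigma^2$. For small $c_0$, Gaussian concentration and a union bound give
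$$\|v_t-\nabla_z\bar f(u_t)\|\le Bh\quad\text{for all }t<T.\tag{4}$$

Second, the variables $Y_t=\langle\nabla_\omega\bar f(u_t),\omega_{t+1}-\omega_t\rangle$ are martingale differences with $|Y_t|\le Bh$. Azuma's inequality gives $\sum_{t<T}Y_t\le Bh\sqrt{2T\log N}$.

Third, regard the walk increments as an independent sequence consumed in order. Modulo $2\pi$, they define a simple random walk on the $N\times N$ torus. Every expected hitting time of this walk is at most $H=\lceil CN^2\log N\rceil$ [23, Chapter 10]. By Markov's inequality and the Markov property, a given vertex is missed for $2kH$ steps with probability at most $2^{-k}$. For large $C_0$, a union bound shows that the first $\lfloor T/2\rfloor$ positions cover the torus with the required probability.

Assume all three events hold, and let $T_w$ be the number of walk rounds. By (4) and Lemma 1(b), a descent round lowers $\bar f$ by at least $\frac32Bh^2$. A walk round raises it by at most $Y_t+\frac12Bh^2$. Since $0\le\bar f\le B$,
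$$\tfrac32(T-T_w)\le\tfrac12T_w+h^{-2}+h^{-1}\sqrt{2T\log N}\le\tfrac12T_w+\tfrac12T.$$
Hence $T_w\ge T/2$, and a model is stored at every vertex.

Each stored point has $\|\nabla_z\bar f\|\le4Bh$, and the stored parameters form an $h$-net of $\Theta$. Lemma 1(c) and (d) give $\sup_\theta\|\nabla F_\theta(\hat x_\theta)\|\le Ch$. The failure events contribute at most $3G/N$. Therefore $\operatorname{Err}\le C/N$, which proves the theorem. ∎

### C.2 Proof of Theorem 2

**Privacy Proof.** The transcript consists of the selections and the vectors $\tau_\nu$. It determines all anchors, all candidate sets and the decision to stop.

Fix a transcript and neighboring datasets $S,S'$, and put $E=f^S-f^{S'}$. By Lemma 1(a), $|E|\le B/n$, and $E$ is $(2B/n)$-Lipschitz and $(2B/n)$-smooth. The two root functions differ by $E$. Since $R_v$ is linear and annihilates affine functions, (2) gives by induction
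$$f_\nu^S-f_\nu^{S'}=R_{u_\nu}E$$
for every other node. At distance $r$ from $u_\nu$, this difference has absolute value at most $Br^2/n$ and gradient norm at most $2Br/n$.

At level $j\ge1$, the algorithm evaluates only functions of nodes in $P_{j-1}$. It does so within distance $9\rho_{j-1}+\rho_j=19\rho_j$ of their anchors. Taking a minimum over a fixed set, or with a constant, does not increase sensitivity. Hence each score divided by $\rho_j$, and each vector to which $\zeta_\nu$ is added, has sensitivity at most $C\rho_j/n$. The same holds at level $0$, by the global bounds on $E$.

Level $j$ therefore makes at most $3K_j$ calls, each of which is $\epsilon_j$-DP with
$$\epsilon_j=\frac{C\rho_j}{n\sigma}\le\frac{C'dJ\rho_j}{nh}.$$
This includes level $J+1$, because $|\Gamma|\le K_{J+1}$. A power of $\rho_j$ is largest at an endpoint of $[h/2,1]$, so
$$\sum_j3K_j\epsilon_j\le\frac{CdJ^2}n\max\{h^{-1-m/2},h^{-m}\}=\frac{CdJ^2}n\,h^{-1/\gamma_{2m}},$$
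$$\sum_j3K_j\epsilon_j^2\le\frac{Cd^2J^3}{n^2}\max\{h^{-2-m/2},h^{-m}\}=\frac{Cd^2J^3}{n^2}\,h^{-2/\gamma_m}.$$

For $\delta=0$, choose the largest $J$ for which the first bound is at most $\varepsilon$. For $\delta>0$, choose the largest $J$ for which the second is at most $\varepsilon^2/(8\log(1/\delta))$. Privacy follows from (P3) and (P4). In both cases $J=O(\log n)$, and $h$ is at most the rate in the theorem. It remains to prove $\operatorname{Err}\le CJh$.

**Utility Proof.** There are $2^{O(J)}$ calls, and each selection has $2^{O(dJ)}$ candidates. For small $c_0$, (P1) and (P2) show that with probability at least $1-h$:

- every selection at level $j$ is within $\Delta_j$ of the optimum;
- every noise vector has $\|\zeta_\nu\|\le h$.

Assume these hold. For $\nu\in P_j$ with $j\ge0$, (2) can be rewritten as
$$f_\nu(u)-f_{\nu^-}(u)=\langle\zeta_\nu,(\rho_j,u-u_\nu)\rangle+2h\,r_\nu(u).$$
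By Cauchy–Schwarz,
$$h\,r_\nu\le f_\nu-f_{\nu^-}\le3h\,r_\nu.\tag{5}$$
This increment is $3h$-Lipschitz and $(2h/\rho_j)$-smooth. Summing along the path from the root shows that $f_\nu-f$ is $3(J+2)h$-Lipschitz and $5$-smooth. In particular, every $f_\nu$ is $B'$-Lipschitz and $B'$-smooth with $B'=B+6$.

Let $g_j(\theta)$ be the minimum of $f_\nu(\theta,z)$ over all of $P_j\times Z_0$. Clearly $\hat g_{-1}=g_{-1}$. We prove by induction that the algorithm does not stop early and that, on $\Gamma$,
$$\hat g_j=g_j\le g_{j-1}+9\Delta_j\qquad(0\le j\le J).\tag{6}$$

Assume $\hat g_{j-1}=g_{j-1}$. The largest gap is nonincreasing during level $j$. Suppose it still exceeds $4\Delta_j$ at the end. Then each selected $\theta_\nu$ had gap greater than $3\Delta_j$ when it was selected. Since $\rho_j^2\ge\Delta_j$, the functions $f_{\nu^-}(\cdot,z_\nu)$, taken in order of creation, satisfy Lemma 3 with $g=g_{j-1}$ and $\Delta=\Delta_j$. For large $C_0$, this contradicts the value of $K_j$.

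Thus each $\theta\in\Gamma$ has a node $\nu\in P_j$ with $\|\theta-\theta_\nu\|\le\rho_j$ and $f_{\nu^-}(\theta,z_\nu)\le g_{j-1}(\theta)+4\Delta_j$. The pair $(\nu,z_\nu)$ is admissible, and (5) gives
$$f_\nu(\theta,z_\nu)\le g_{j-1}(\theta)+(4+3\sqrt2)\Delta_j\le g_{j-1}(\theta)+9\Delta_j.$$
An inadmissible pair has $r_\nu>9\rho_j$, so by (5) its value exceeds $g_{j-1}(\theta)+9\Delta_j$. This proves (6).

Now fix $\theta\in\Gamma$, and let $(\nu,z)$ be the final selection, with $z=(x,\eta)$. By (5) and (6),
$$h\|x\|\le f_\nu(\theta,z)\le g_J(\theta)+h^2\le g_{-1}(\theta)+19h\le C.$$
Hence $\|x\|+h\le h^{-2}$ once $J$ exceeds a constant.

Suppose $\nabla_zf(\theta,z)\ne0$. Let $v$ be its unit direction and put $z'=\Pi(z-hv)$. Then $z'$ is within $h^2$ of $Z_0$, so $f_\nu(\theta,z')\ge g_J(\theta)-B'h^2$. Lemma 1(b) and the Lipschitz bound on $f_\nu-f$ give
$$-(B'+1)h^2\le f_\nu(\theta,z')-f_\nu(\theta,z)\le-h\|\nabla_zf(\theta,z)\|+\tfrac12Bh^2+3(J+2)h^2.$$
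Therefore $\|\nabla_zf(\theta,z)\|\le CJh$. Lemma 1(c) and (d) turn this into $\|\nabla F_\theta(\hat x_\theta)\|\le CJh$ for all $\theta\in\Theta$. The failure event contributes at most $Gh$. ∎

### C.3 Proof of Theorem 3

Write $x=(s,y)\in\mathbb R^m\times\mathbb R^{d'}$, where $d'=d-m\ge d/(m+1)$. The construction has two parameters, chosen at the end: a length $\rho\in(0,1]$ and a fraction $p=n_0/n$, with $n_0$ an integer in $[1,n/2]$.

We also fix a small constant $a>0$. Constants hidden in $O(a)$ do not depend on $a$, while other constants may.

**Step 1: A reference dataset whose stationary points identify $\theta$.** Define
$$v_0(s)=\frac U2+a\sum_{b=1}^m\cos(\sqrt p\,s_b),\qquad v_b(s)=\frac U2+t_b+a\sin(\sqrt p\,s_b)\quad(1\le b\le m).$$
For each $b\ge1$, the reference dataset has $\lfloor an\rfloor$ records with loss $v_b$. All other records have loss $v_0$ and are called *bulk* records. For small $a$ and $n\ge1/a$, the group proportions satisfy $\pi_b\in[a/2,a]$ for $b\ge1$ and $\pi_0\ge1/2$.

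Let $F^0_\theta(s)$ be the resulting objective and let $W_0,\dots,W_m$ be the group weights. By (1),
$$\partial_bF_\theta^0(s)=a\sqrt p\,\big[\pi_bW_b\cos(\sqrt p\,s_b)-\pi_0W_0\sin(\sqrt p\,s_b)\big].\tag{7}$$
We claim that there is a ball $\mathcal B$ of constant radius around $\theta^0$ such that, for $\theta,\theta'\in\mathcal B$,
$$\|\nabla F^0_\theta(s)\|,\ \|\nabla F^0_{\theta'}(s')\|\le\tau\quad\Longrightarrow\quad\|\theta-\theta'\|\le C\Big(\frac\tau{\sqrt p}+\sqrt p\,\|s-s'\|\Big).\tag{8}$$

We first show that the weights determine $\theta$. Consider the map $(\theta,\eta)\mapsto(w(\theta,v_b-\eta))_{b=0}^m$ at $\theta=\theta^0$, $\eta=U/2$ and $v_b=U/2+t_b$. Since $w(\cdot,0)\equiv1$, row $0$ of its Jacobian is $(0,-\partial_tw(\theta^0,0))$. By Assumption 3, the Jacobian is invertible. On a small convex neighborhood, and for all nearby values of the $v_b$, the Jacobian changes by at most half its least singular value. The map is therefore uniformly bi-Lipschitz there.

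The normalizing value of $\eta$ lies in this neighborhood when $a$ is small. Indeed, $\sum_b\pi_bW_b=1$ and the boundedness of $w$ give $W_0=1+O(a)$. The function $w(\theta,\cdot)$ is nondecreasing, and its derivative is bounded below near $0$, uniformly for $\theta$ near $\theta^0$. Hence $v_0-\eta=O(a)$ and $\eta=U/2+O(a)$.

Consequently, if $W$ and $W'$ are the weights for $\theta,\theta'\in\mathcal B$ at the same point $s$, then
$$\|\theta-\theta'\|\le C\max_b|W_b-W_b'|.\tag{9}$$

Next we show that stationarity determines the weights. By (7) and Lemma 1(d), $\nabla F^0_{\theta'}$ is $Cp$-Lipschitz. Under the hypothesis of (8), the bracket in (7) at $s$ therefore has absolute value at most
$$\iota=\frac{\tau+Cp\|s-s'\|}{a\sqrt p}$$
for both $W$ and $W'$.

The planar vectors $(\pi_bW_b,\pi_0W_0)$ and $(\pi_bW_b',\pi_0W_0')$ have norm at most one. Their components along a common unit vector are at most $\iota$ in absolute value. Their determinant is thus at most $2\iota$ in absolute value, so $D_b=W_bW_0'-W_b'W_0$ satisfies $|D_b|\le C\iota$. We also have
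$$W_0'-W_0=\sum_{b\ge1}\pi_bD_b,\qquad W_0'(W_b-W_b')=D_b+W_b'(W_0-W_0'),$$
where the first identity uses the normalization of $W$ and $W'$. Since $W_0'\ge1/2$, these give $\max_b|W_b-W_b'|\le C\iota$. Together with (9), this proves (8).

**Step 2: Inserting private attributes.** Suppose $\chi_1,\dots,\chi_Q:\mathbb R^m\to[0,1]$ are smooth, have disjoint supports, and satisfy
$$\|\nabla\chi_j\|\le C_m/\rho,\qquad\|\nabla^2\chi_j\|\le C_m/\rho^2,\tag{10}$$
where $C_m$ depends only on $m$. For $\xi\in\{\pm1\}^{Q\times d'}$, put $\phi_l=\sqrt{d'}\,y_l/\rho$ and
$$H_\xi(s,y)=\frac{\rho^2}{d'}\sum_{l=1}^{d'}\Big[\cos\phi_l+\sum_{j=1}^Q\chi_j(s)\,\xi_{jl}\sin\phi_l\Big].$$
Then $|H_\xi|\le2\rho^2$, $\|\nabla_sH_\xi\|\le C_m\rho$ and $\|\nabla_yH_\xi\|\le2\rho$. The $yy$ block of the Hessian is diagonal with norm at most $2$. The $ss$ and $sy$ blocks have norm at most $C_m$.

Replace $n_0$ bulk records by private records $\xi^1,\dots,\xi^{n_0}$ with losses $v_0+aH_{\xi^i}$. For small $a$, all losses satisfy Assumption 1. Let $F_\theta$ be the new objective.

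The average absolute change in the losses is at most $2ap\rho^2$. By (1) and Lemma 1(d),
$$\|\nabla_sF_\theta(s,y)-\nabla F_\theta^0(s)\|\le C_1p\rho.\tag{11}$$
The constant $C_1$ does not depend on $Q$ or on the choice of functions satisfying (10).

We now choose those functions. For $\theta\in\mathcal B$, let
$$A_\theta=\{s:\|\nabla F_\theta^0(s)\|\le(C_1+1)p\rho\}.$$
By (8), there is a constant $C_2$ such that $A_\theta$ and $A_{\theta'}$ are at distance at least $5\rho$ whenever $\|\theta-\theta'\|\ge C_2\sqrt p\,\rho$. Take a maximal $C_2\sqrt p\,\rho$-separated set $\theta^1,\dots,\theta^Q$ in $\mathcal B$. Comparing volumes gives
$$Q\ge c(\sqrt p\,\rho)^{-m}.\tag{12}$$

Let $\chi_j$ be the indicator of the $\rho$-neighborhood of $A_{\theta^j}$, convolved with a standard mollifier of radius $\rho$. These functions satisfy (10), have disjoint supports, and $\chi_j=1$ on $A_{\theta^j}$. They do not depend on the private records.

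**Step 3: Decoding.** Let $\bar\xi$ be the mean of the private records. Given $j$ and a point $x=(s,y)$, let $\hat\xi_{jl}$ be $\tan\phi_l$ clipped to $[-1,1]$, with value $0$ if $\cos\phi_l=0$. We claim that
$$\frac1{d'}\sum_l|\hat\xi_{jl}-\bar\xi_{jl}|\le\frac6{ap\rho}\|\nabla F_{\theta^j}(x)\|+\frac1{24}.\tag{13}$$

The left side is at most $2$, so we may assume $\|\nabla F_{\theta^j}(x)\|\le p\rho$. By (11), $s\in A_{\theta^j}$. Hence $\chi_j(s)=1$ and all the other cutoffs vanish at $s$.

The bulk and private records have losses within $4a$ of one another, so their weights are within $4Ma$ of one another. By normalization, their average weight is $1+O(a)$. Each of them therefore has weight $1+O(a)$, and (1) gives
$$\partial_{y_l}F_{\theta^j}(x)=\frac{ap\rho}{\sqrt{d'}}\big(\bar\xi_{jl}\cos\phi_l-\sin\phi_l+O(a)\big).$$

We also have
$$|\hat\xi_{jl}-\bar\xi_{jl}|\le6\,|\bar\xi_{jl}\cos\phi_l-\sin\phi_l|.$$
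If $|\cos\phi_l|\ge1/2$, this follows by dividing by $\cos\phi_l$. Otherwise, the right side is at least $3(\sqrt3-1)>2$. Averaging over $l$ and applying Cauchy–Schwarz proves (13) for small $a$.

**Step 4: Choosing the parameters.** Suppose an $(\varepsilon,\delta)$-DP algorithm satisfies
$$\mathbb E\|\nabla F_{\theta^j}(\hat x_{\theta^j})\|\le\frac{ap\rho}{144}\tag{14}$$
for every $j$ and every choice of private records. Decode block $j$ from $\hat x_{\theta^j}$. By (13), this gives a mechanism that satisfies Lemma 4 with $n_0=pn$ and $D=Qd'$.

For the first claim of the theorem, put $\mu=\min\{1,\sqrt d/(n\varepsilon)\}$ and $m'=m$. For pure DP, put $\mu=\min\{1,d/(n\varepsilon)\}$ and $m'=2m$. In both cases, Lemma 4 and (12) imply
$$p^{1+m'/4}\rho^{m'/2}\ge c_1\mu.\tag{15}$$

Let $c_2$ be a sufficiently small constant.

- If $m'\le4$, take $\rho=1$ and $n_0=\lfloor c_2n\mu^{4/(m'+4)}\rfloor$. Since $\mu\ge1/n$, we have $n_0\ge1$ once $n$ exceeds a constant.
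- If $m'>4$, take $n_0=\lfloor n/2\rfloor$ and $\rho=c_2\mu^{2/m'}$.

In each case (15) fails, while $p\rho\ge c\mu^{\gamma_{m'}}$. Hence (14) fails for some dataset and some $j$, which proves the theorem. ∎
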